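# Counting the affine pieces needed to reroute network flows after multiple edge failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Affine decision rules are exact for single-commodity network design under one edge failure, but are typically infeasible under two. We study how many affine pieces a decision rule needs when up to $k$ edges of an undirected network with $m$ edges may fail. If any $k$ edges may fail, we show that on every robust feasible instance the number needed for feasibility lies between $\lceil (k+1)/2\rceil$ and $k(k+1)$, regardless of network size. If failures may not isolate a terminal, as in the model of Matthews, Gounaris and Kevrekidis, then $2^{O(k)}\log m$ pieces suffice. In that model, some instances need $2^{\Omega(k)}$ pieces, and for $k\ge15$ no bound in terms of $k$ alone exists. We then turn to cost. Suppose that $k$ is fixed, demands are integer, no capacity is pre-installed, and flow costs are at most a constant multiple of capacity costs. Then a number of pieces polylogarithmic in $m$ and the total demand attains a polylogarithmic approximation of the fully adaptive optimum. Finally, over general nonnegative costs and for fixed $k$, we prove that the worst-case number of pieces needed for exact optimality is $\Theta(m^{k-1})$.

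*Keywords:* Networks; Network resiliency; Two-stage robust optimization; Piecewise affine decision rules; $K$-adaptability

## 1. Introduction

A network that must survive the loss of some of its edges needs both spare capacity and a plan for using it. Since the number of failure scenarios grows quickly with the number of concurrent failures, it is desirable to express this plan as a simple formula. The best-known choice is an affine decision rule (Ben-Tal, Goryashko, Guslitzer, & Nemirovski, 2004), under which each failure triggers a fixed adjustment of the flows and the adjustments are added up.

Matthews, Gounaris, and Kevrekidis (2019) examined this approach for single-commodity networks subject to $k$ concurrent edge failures. They proved that an affine rule is optimal for $k=1$, in line with the optimality of affine rules over simplices (Bertsimas & Goyal, 2012). They also identified an obstruction to feasibility for $k\ge2$, and therefore turned to column and constraint generation. Their results leave open whether a few affine rules could overcome the obstruction, or whether something close to a table of all scenarios is needed.

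Preparing several recourse plans in advance is known as finite adaptability, or $K$-adaptability (Bertsimas & Caramanis, 2010; Hanasusanto, Kuhn, & Wiesemann, 2015). The number of constant plans required has been studied by El Housni and Goyal (2018) for linear recourse and by Kurtz (2024) for integer recourse. Subramanyam, Gounaris, and Wiesemann (2020) allowed each plan to be an affine rule, and we adopt their notion of a piecewise affine rule. Ben-Tal, El Housni, and Goyal (2020) obtained approximation guarantees for piecewise affine policies in covering problems with uncertain demands. These guarantees do not apply to edge failures, where no amount of capacity removes the requirement that a failed edge carry exactly zero flow.

Constant plans have also been studied in the graph algorithms literature. Bailey and Stevens (2011) considered families of spanning trees in which some member avoids any small set of failed edges. Ahi, Choudhary, Pande, Pushpraj, and Saggi (2025) constructed small families of two-terminal flows that contain a maximum flow after any single failure. Packings of trees in which each edge is used at most twice, which we also exploit, are a standard tool in failover routing (Chiesa et al., 2014). To the best of our knowledge, however, the number of affine pieces needed under edge failures has not been analyzed beyond the case of one piece.

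Our contributions are the following.

1. When any $k$ edges may fail, every robust feasible instance needs at least $\lceil(k+1)/2\rceil$ and at most $k(k+1)$ pieces for feasibility. The lower bound is exact for two terminals.
2. Under the uncertainty set of Matthews et al. (2019), which forbids the isolation of a terminal, $2^{O(k)}\log m$ pieces suffice for feasibility. The exponential dependence on $k$ is necessary, and so is some dependence on $m$ when $k\ge15$.
3. For fixed $k$, polylogarithmically many pieces achieve a polylogarithmic cost ratio. This assumes integer demands, no pre-installed capacity, and flow costs bounded by a constant multiple of capacity costs. The logarithms are of $m$ and of the total demand.
4. For fixed $k$ and general nonnegative costs, exact optimality needs $\Theta(m^{k-1})$ pieces in the worst case. Thus, enumerating $k-1$ failures and treating the last one affinely is best possible up to a factor depending on $k$.

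Section 2 defines the problem. Sections 3, 4 and 5 treat feasibility, approximate optimality and exact optimality, respectively, and Section 6 concludes.

## 2. Problem definition

Let $G=(V,E)$ be a connected undirected graph with $m\ge2$ edges, where parallel edges are allowed. Each edge has a reference orientation. A vector $f\in\mathbb R^E$ represents net flows, and $\partial f\in\mathbb R^V$ gives the net inflow at each node. The demands satisfy $b\ne0$ and $\sum_i b_i=0$, and nodes with $b_i\neq0$ are called *terminals*. We write $\delta(S)$ for the set of edges with exactly one endpoint in $S$, and $x(S)$ for the sum of the entries of a vector $x$ over a set $S$.

A scenario $\xi\in\{0,1\}^E$ is identified with its set of failed edges, $F=\{e:\xi_e=1\}$. Given nonnegative pre-installed capacities $p$, capacity costs $c^u$ and flow costs $c^f$, the design problem is

$$
\mathrm{OPT}=\min_{u\ge0}\ \Big\{c^u\cdot u+\max_{\xi\in\Xi}\ \min_f\big\{c^f\cdot|f|\ :\ \partial f=b,\ \ |f_e|\le(1-\xi_e)(u_e+p_e)\ \ \forall e\in E\big\}\Big\}.\tag{1}
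$$

For an integer $k\ge1$, we consider two choices of $\Xi$.

- The *budget set* contains all $F$ with $|F|\le k$.
- The *non-isolating set*, used by Matthews et al. (2019), contains those $F$ with $|F|\le k$ that leave every terminal at least one incident edge.

Both sets have at most $(m+1)^k$ elements. An instance is robust feasible exactly when, for every $F\in\Xi$, each component of $G-F$ has zero net demand.

### 2.1. Piecewise affine decision rules

A *solution with $K$ pieces* consists of capacities $u$, affine maps $f^1,\dots,f^K:\mathbb R^E\to\mathbb R^E$, and an assignment of each scenario $\xi$ to a map whose value at $\xi$ satisfies the inner constraints of (1). Its cost is the objective of (1) evaluated at these flows. The assignment is unrestricted, so our lower bounds hold for every way of partitioning the uncertainty set.

For a robust feasible instance, let $K_{\rm feas}$ be the least number of pieces in any solution, and let $K_{\rm opt}$ be the least number in a solution of cost OPT. We say that an affine map $f$ *serves* $\xi$ if

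$$
\partial f(\xi)=b\qquad\text{and}\qquad \xi_ef_e(\xi)=0\quad\forall e\in E.\tag{2}
$$

Since capacity can always be added, $K_{\rm feas}$ is the least number of affine maps that together serve all scenarios.

Matthews et al. (2019) use separate affine rules for forward and backward flow. All our results also hold under that convention. The difference of two such rules is an affine net flow of no greater cost, so the lower bounds carry over. Conversely, a net flow rule yields the directional rules $\frac12\big((1-\xi_e)(u_e+p_e)\pm f_e(\xi)\big)$. Their flow cost is at most $c^f\cdot(u+p)$, which is the only bound on flow cost used in Section 4. The interpolation in Section 5 can be applied to each direction separately.

## 3. Pieces required for feasibility

### 3.1. The budget set

We shall use the following theorem of Chekuri and Shepherd (2009). *Let $Q_1,\dots,Q_s$ be disjoint node sets of an Eulerian multigraph, such that any two nodes in the same set are joined by $2r$ edge-disjoint paths. Then there are $r$ edge-disjoint forests, in each of which every $Q_i$ lies within one component.*

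**Proposition 1.** *Every instance that is robust feasible under the budget set satisfies*

$$
\lceil(k+1)/2\rceil\le K_{\rm feas}\le k(k+1).
$$

*If there are exactly two terminals, the lower bound holds with equality.*

**Proof.** For the lower bound, we use a product of polynomials in the manner of Alon and Füredi (1993). Suppose that $K$ maps serve all scenarios. No map satisfies (2) at the all-ones vector $\mathbf 1$, because $b\ne0$. For each map, we may therefore select an equation in (2) that is violated at $\mathbf 1$. This gives a polynomial of degree at most two that is nonzero at $\mathbf 1$ and vanishes on every scenario the map serves.

Let $q$ be the product of these $K$ polynomials, made multilinear using $\xi_e^2=\xi_e$. It vanishes at all binary points with at most $k$ ones. By induction on the degree, all its coefficients of degree at most $k$ are zero. Since $q(\mathbf 1)\ne0$, we obtain $2K\ge k+1$.

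If there are two terminals, Menger's theorem provides $k+1$ edge-disjoint paths between them. Group them into pairs, with at most one path left alone. In every scenario, some group contains fewer failed edges than paths. Let $g^P$ be the flow that sends the whole demand along $P$. For a lone path $P$, use the constant map $g^P$. For a pair $P,P'$, use $g^P+\xi(P)(g^{P'}-g^P)$, which serves every scenario with at most one failure in $P\cup P'$. This gives $\lceil(k+1)/2\rceil$ pieces.

For the general upper bound, partition $V$ into classes of nodes that are pairwise $(k+1)$-edge-connected in $G$. By robust feasibility, $b(S)=0$ whenever $|\delta(S)|\le k$. The classes are the components of a Gomory–Hu tree after its edges of weight at most $k$ are deleted. The complement of a class is thus a disjoint union of sets $S$ with $|\delta(S)|\le k$, so every class has zero net demand.

Now double every edge and apply the theorem of Chekuri and Shepherd. We obtain forests $T_1,\dots,T_{k+1}$ of $G$, each connecting every class, such that no edge lies in more than two of them. Each $T_i$ supports a flow $g^i$ with $\partial g^i=b$.

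Consider an edge $e\in T_i$ with $g^i_e\ne0$. If $S$ is a union of components of $(V,T_i-e)$ containing exactly one endpoint of $e$, then $b(S)=\pm g^i_e\neq0$. Hence $\delta(S)$ contains at least $k$ edges besides $e$. Contract the components of $T_i-e$ and apply Menger's theorem. This yields circulations $Z^{i,e,1},\dots,Z^{i,e,k}$ in $G$ that have value one on $e$ and whose supports are pairwise disjoint outside $T_i$. Define

$$
f^{i,r}(\xi)=g^i-\sum_{e:\,g^i_e\ne0}\xi_e\,g^i_e\,Z^{i,e,r},\qquad i=1,\dots,k+1,\quad r=1,\dots,k.
$$

For any scenario $F$, we have $\sum_i|F\cap T_i|\le2k$, so some $T_i$ contains at most one failed edge. If $g^i$ vanishes on $F$, then $f^{i,1}$ serves $F$. Otherwise, $F\cap T_i=\{e\}$ with $g^i_e\neq0$. The other failures number at most $k-1$ and lie outside $T_i$, so they miss the support of some $Z^{i,e,r}$. Then $f^{i,r}$ serves $F$. □

The upper bound has no analogue for constant pieces. Take a ring of $n$ nodes with $\lceil(k+1)/2\rceil$ parallel edges between neighbors, in which one node supplies all the others. Any one of these bundles may fail entirely, while no flow meeting the demands can avoid two bundles. At least $n$ constant pieces are therefore needed.

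### 3.2. The non-isolating set

Excluding the scenarios that isolate a terminal can only make a given instance easier. It also makes more instances robust feasible, and these can require many more pieces. Let $S_n$ be the network with a hub that supplies $n$ leaves of unit demand, each joined to the hub by three parallel edges. It is robust feasible under the non-isolating set for every $k$.

**Proposition 2.** *Under the non-isolating set, the following hold.*

1. *Every robust feasible instance satisfies $K_{\rm feas}\le k(k+1)\lceil4^kk\ln(m+1)\rceil$.*
2. *For $k\ge2$ and $n=\lfloor k/2\rfloor$, the network $S_n$ satisfies $K_{\rm feas}\ge(49/48)^{n/2}$.*
3. *For every fixed $k\ge15$, the value of $K_{\rm feas}$ for $S_n$ tends to infinity with $n$.*

**Proof.** *Part 1.* Let each terminal select an incident edge uniformly and independently, and let $M$ be the set of selected edges. Fix $F\in\Xi$. A terminal with $j$ failed edges has degree at least $j+1$, so it selects a surviving edge with probability at least $1/(j+1)\ge2^{-j}$. The values of $j$ sum to at most $2k$, and hence $\Pr[M\cap F=\emptyset]\ge4^{-k}$. By a union bound, there are $\lceil4^kk\ln(m+1)\rceil$ such sets $M$ with the property that every scenario avoids one of them.

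Fix one of these sets. Every $F\subseteq E\setminus M$ with $|F|\le k$ is non-isolating. The instance obtained by contracting $M$ and adding up demands is therefore robust feasible under the budget set. By Proposition 1, it is served by $k(k+1)$ maps, or by the zero map if all contracted demands vanish. In $G$, each resulting flow leaves a residual demand that sums to zero on every component of $(V,M)$. Routing this residual along a fixed spanning forest of $M$ is a linear operation. We thus obtain at most $k(k+1)$ affine maps that serve all scenarios avoiding $M$.

*Part 2.* Each leaf has seven admissible failure patterns. Since $2n\le k$, there are $7^n$ scenarios. It suffices to show that the set $A$ served by one affine map $f$ has $|A|\le48^{n/2}$.

Assume $A\neq\emptyset$. Choose an affine subspace $U\subseteq\mathbb R^{3n}$ that maximizes $|A\cap U|\,3^{-\dim U/2}$, and put $A'=A\cap U$. By maximality, $U$ is the affine hull of $A'$, and any affine subspace of codimension at least two in $U$ contains at most a third of $A'$.

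Order the leaves. Let $d_v\in\{0,1,2,3\}$ be the increase in the dimension of the projection of $U$ when the coordinates of leaf $v$ are added to those of the earlier leaves. For a uniformly random element of $A'$, let $h_v$ be the entropy, in bits, of the pattern at $v$ given the earlier patterns. Then $\sum_vd_v=\dim U$ and $\sum_vh_v=\log_2|A'|$. Comparing $U$ with the whole space gives

$$
|A|\le\prod_v2^{h_v}\,3^{(3-d_v)/2}.\tag{3}
$$

An affine space of dimension $d$ contains at most $2^d$ binary points, so $h_v\le d_v$. Consequently, each factor in (3) with $d_v\le2$ is at most $4\sqrt3=\sqrt{48}$.

Suppose that $d_v=3$, so that $U$ projects onto all of $\mathbb R^3$ in the coordinates of $v$. We claim that some edge at $v$ fails in at most a third of $A'$. Otherwise, for each of the three edges $e$, the affine hull of $\{\xi\in A':\xi_e=1\}$ has codimension at most one in $U$. It therefore equals $U\cap\{\xi_e=1\}$, and $f_e$ vanishes on this set. At a point of $U$ where all three coordinates equal one, no flow then enters $v$. This is impossible, since the inflow to $v$ equals one on $A'$ and hence on $U$.

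Thus, the three patterns containing some edge have total probability $q\le1/3$, and the other four have total probability $1-q$. It follows that

$$
2^{h_v}\le(3/q)^q\big(4/(1-q)\big)^{1-q}\le9^{1/3}6^{2/3}<\sqrt{48},
$$

where we used that the middle expression increases for $q\le3/7$. Every factor in (3) is therefore at most $\sqrt{48}$.

*Part 3.* Consider the sequence of patterns

$$
(\sigma_1,\dots,\sigma_9)=(110,\,110,\,101,\,101,\,011,\,011,\,100,\,010,\,001),
$$

which involves 15 failures. Each set of nine leaves defines a scenario by placing these patterns on its leaves in increasing order. Suppose that $K$ pieces suffice and that $n$ is large enough in terms of $K$. By Ramsey's theorem, there are 33 leaves on which all these scenarios are served by the same map. Label them $-16,\dots,16$ in order, and let $\varphi(\xi)\in\mathbb R^3$ be the flows that this map sends into leaf $0$.

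Let $U_i$ be the affine hull of those scenarios on these leaves that place $\sigma_i$ at leaf $0$. Throughout $U_i$,

$$
\varphi\text{ vanishes on the support of }\sigma_i,\text{ and its coordinates sum to one.}\tag{4}
$$

For $j<i$, the possible positions of $\sigma_j$ range from $-17+j$ to $-(i-j)$, and they include $-9$. Packing the earlier patterns at the far left and the later ones next to $0$ gives scenarios that differ only in the position of $\sigma_j$. Moving $\sigma_j$ from any possible position to $-9$ is therefore a translation parallel to $U_i$. The same holds for moving $\sigma_j$ to $9$ when $j>i$.

Writing $s_i=\sum_{j<i}\sigma_j$, we conclude that $U_i$ contains the point $x_i$ with $s_i$ at leaf $-9$, with $\sigma_i$ at leaf $0$, with $s_{10}-s_i-\sigma_i$ at leaf $9$, and with zeros elsewhere. Since $\varphi$ is affine,

$$
\varphi(x_i)=a+M_1s_i+M_2\sigma_i
$$

for a vector $a$ and matrices $M_1,M_2$ that do not depend on $i$.

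When $\sigma_i$ has two failures, (4) determines $\varphi(x_i)$. Hence $\varphi(x_i)=\varphi(x_{i+1})$ for $i=1,3,5$, which gives $M_1\sigma_1=M_1\sigma_3=M_1\sigma_5=0$. These three patterns span $\mathbb R^3$, so $M_1=0$.

The affine map $\psi(\sigma)=a+M_2\sigma$ thus satisfies (4) at each $\sigma_i$. The affine combination $111=110+101-100$ shows that the first coordinate of $\psi(111)$ is zero and that its coordinates sum to one. By symmetry, the other two coordinates are also zero, which is a contradiction. □

We remark that the lower bound of Proposition 1 does not hold on every instance under the non-isolating set. Consider a triangle on nodes $s,t,v$ in which $s$ supplies one unit to $t$. When $st$ fails, neither of the other edges may fail. The single rule $f_{st}=1-\xi_{st}$, $f_{sv}=f_{vt}=\xi_{st}$ therefore serves all scenarios for every $k$.

In this example, every edge can fail, and $sv$ and $vt$ can fail together. It thus meets both assumptions of Proposition 2 of Matthews et al. (2019), whose infeasibility conclusion needs a further hypothesis. It suffices that every terminal have degree at least three, since the two uncertainty sets then coincide for $k=2$.

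## 4. Pieces sufficient for approximate optimality

The constructions above ignore cost. To control it, we first replace fractional capacities by subgraphs in which large amounts can travel along single paths. Two nodes are called *$\lambda$-connected* under capacities $w$ if every cut separating them has capacity at least $\lambda$. This is an equivalence relation.

**Lemma 1.** *For all $w,c\in\mathbb R^E_{\ge0}$ and $\lambda>0$, there is a set $H\subseteq E$ such that*

1. *$H$ contains every edge with $w_e\ge\lambda$;*
2. *$\lambda\,c(H)\le O(k^2\log^3m)\,c\cdot w$;*
3. *whenever $|F|\le k$, nodes that are $\lambda$-connected under $w$ in $G-F$ are connected in $H\setminus F$.*

A version with larger powers of $k$ and $\log m$ follows from the integrality gap bound of Chekuri and Jain (2024) for bulk-robust network design, which builds on Chen, Laekhanukit, Liao, and Zhang (2022). Appendix A gives a direct proof.

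**Proposition 3.** *Consider a robust feasible instance under either uncertainty set, with $p=0$, integer demands, and $c^f\le\rho\,c^u$. Let $B=\sum_i\max\{b_i,0\}$ and $J=\lfloor\log_2B\rfloor+1$. Then there is a solution with at most*

$$
2^{O(k^3)}(J+1)^k\log m
$$

*pieces whose cost is $O\big((1+\rho)k^5J\log^3m\big)\cdot\mathrm{OPT}$.*

An affine piece must assign a correction to each failed edge without knowing which other edges have failed. We shall show that the interrupted flow splits into at most $k$ layers. For each layer, a failed edge can guess a suitable amount and cycle with a probability bounded below in terms of $k$ alone. The cycles are drawn by sampling the binary cycle space, as in Pritchard and Thurimella (2011).

**Proof.** Let $u^*$ be optimal in (1). Let $g$ be an integral flow that minimizes $c^u\cdot|g|$ subject to $\partial g=b$, chosen without flow cycles so that $|g_e|\le B$. Then $c^u\cdot|g|\le c^u\cdot u^*$, and $w=u^*+|g|$ satisfies $c^u\cdot w\le2\,\mathrm{OPT}$.

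Put $\lambda_j=2^j/(2k)$ and $C=2k+1$. For $j=0,\dots,J-1$, let $H_j$ be given by Lemma 1 for $w$, $c^u$ and $\lambda_j$. We install

$$
u_e=|g_e|+4kC\sum_{j:\,e\in H_j}2^j.\tag{5}
$$

Then $c^u\cdot u=O(k^5J\log^3m)\,\mathrm{OPT}$, and any flow within these capacities costs at most $\rho\,c^u\cdot u$. It remains to construct the pieces. In Steps 1 to 3, we fix a scenario $F$ and let $\gamma$ be the restriction of $g$ to $F$.

*Step 1: Rounding the interrupted flow.* For $j=0,\dots,J$, partition the at most $2k$ endpoints of $F$ into classes that are $\lambda_j$-connected under $w$ in $G-F$. Let $F_j=\{e\in F:|g_e|\ge2^j\}$. Let $L_j$ be the linear space of vectors that are supported on $F_j$ and have zero net inflow into every class. The partitions become finer as $j$ grows, and $F_J=\emptyset$. Hence

$$
L_0\supseteq L_1\supseteq\dots\supseteq L_J=\{0\}.
$$

Consider a class $Q$ at level $j$. It is separated from each other class by a cut of capacity less than $\lambda_j$ in $G-F$, and such a cut splits no class. Intersecting the sides that contain $Q$ gives a set $S$ that contains $Q$, contains no other endpoint of $F$, and has $w(\delta(S)\setminus F)<2^j$.

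If $f^F$ is a feasible flow for $F$ under $u^*$, then $g-f^F$ is a circulation that equals $\gamma$ on $F$ and is bounded by $w$ elsewhere. Its balance across $S$ gives

$$
|(\partial\gamma)(Q)|<2^j.\tag{6}
$$

In particular, $\gamma\in L_0$ by integrality, and we put $y^0=\gamma$.

For $j\ge1$, regard the restriction of $\gamma$ to $F_j$ as a flow between the classes. By (6) and the definition of $F_j$, its absolute imbalances sum to at most $4k2^j$. Removing the paths from a flow decomposition therefore changes each coordinate by at most $2k2^j$ and leaves a circulation. By the integrality of network flows, its coordinates can be rounded up or down to multiples of $2^j$ while keeping it a circulation. We obtain

$$
y^j\in L_j,\qquad y^j\in(2^j\mathbb Z)^F,\qquad\|y^j-\gamma\|_\infty\le C2^j.\tag{7}
$$

*Step 2: Splitting into layers.* Let $j_1<\dots<j_r$ be the indices with $L_j\ne L_{j-1}$, and put $j_0=0$. Since $\dim L_0\le k$, we have $r\le k$. Define $d^l=y^{j_{l-1}}-y^{j_l}$ for $l=1,\dots,r$. Because $L_{j_r}=\{0\}$ and $L_{j_{l-1}}=L_{j_l-1}$,

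$$
\sum_{l=1}^rd^l=\gamma,\qquad d^l\in L_{j_l-1},\qquad\|d^l\|_\infty\le2C2^{j_l}.\tag{8}
$$

*Step 3: Routing one layer.* Fix $l$ and write $H=H_{j_l-1}$. By Lemma 1, the vector $d^l$ is supported on $F\cap H$ and has zero net inflow into every component of $(V,H\setminus F)$.

Let $R_l$ be a maximal subset of $F\cap H$ whose removal does not change the components of $(V,H)$. Each $e\in R_l$ lies on a cycle of $H$ that avoids $R_l\setminus\{e\}$. Take *any* such cycle, and let $Z^{e,l}$ be the circulation around it with value one on $e$. We claim that

$$
\sum_{e\in R_l}d^l_eZ^{e,l}\quad\text{agrees with }d^l\text{ on all of }F.\tag{9}
$$

Indeed, the difference of the two vectors, restricted to $F$, is supported on $(F\cap H)\setminus R_l$ and has zero net inflow into every component of $H\setminus F$. By the maximality of $R_l$, the edges of $(F\cap H)\setminus R_l$ are bridges of $H\setminus R_l$. They thus form a forest on those components. A circulation on a forest is zero, which proves (9).

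By (8) and (9), the flow

$$
g-\sum_{l=1}^r\sum_{e\in R_l}d^l_eZ^{e,l}\tag{10}
$$

meets the demands and vanishes on $F$. Layer $l$ uses only edges of $H_{j_l-1}$ and contributes at most $4kC2^{j_l-1}$ to each of them. Hence (10) respects the capacities (5).

*Step 4: Drawing a random piece.* We now define a random affine map without reference to $F$. Choose a subset $\{i_1<\dots<i_s\}$ of $\{1,\dots,J\}$ uniformly among those of size at most $k$, and put $\hat y^0=g$. For every edge $e$ and every $l\le s$, make the following choices independently.

- Draw $\tau$ uniformly from $\{-C,\dots,C\}$, and put $\hat y^l_e=2^{i_l}(\lfloor g_e/2^{i_l}\rfloor+\tau)$.
- With probability $1/2$, put $\hat Z^{e,l}=0$. Otherwise, draw uniformly a subset of $H_{i_l-1}$ that contains $e$ and has even degree at every node. Select a cycle through $e$ within it, and let $\hat Z^{e,l}$ be its circulation with value one on $e$. If no such subset exists, put $\hat Z^{e,l}=0$.

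The resulting map is

$$
f(\xi)=g-\sum_{e\in E}\xi_e\sum_{l=1}^s(\hat y^{l-1}_e-\hat y^l_e)\,\hat Z^{e,l}.
$$

Its value at $F$ has the form (10) if the chosen indices are $j_1,\dots,j_r$ and, for every $e\in F$ and $l\le r$, both of the following hold:

(a) $\hat y^l_e=y^{j_l}_e$;

(b) $\hat Z^{e,l}=0$ if $e\notin R_l$, while a cycle avoiding $R_l\setminus\{e\}$ is selected if $e\in R_l$.

The indices are correct with probability at least $(J+1)^{-k}$. Given this, (a) has probability $1/(2C+1)$ by (7). For (b) with $e\in R_l$, the even subsets containing $e$ form an affine space over $\mathbb F_2$. Avoiding $R_l\setminus\{e\}$ imposes at most $k-1$ linear equations, which are consistent by Step 3. In either case, (b) has probability at least $2^{-k}$.

There are at most $k^2$ pairs $(e,l)$. The map therefore gives a feasible flow for $F$ under (5) with probability at least

$$
\eta=(J+1)^{-k}\big((4k+3)2^k\big)^{-k^2}.
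$$

By a union bound, some collection of $\lceil\eta^{-1}k\ln(m+1)\rceil$ such maps covers every scenario. □

## 5. Pieces required for exact optimality

The optimality of affine rules for one failure suggests a simple scheme for $k$ failures, namely to enumerate $k-1$ of them and treat the last one affinely. We now show that the resulting exponent cannot be improved.

**Proposition 4.** *Under either uncertainty set, every robust feasible instance satisfies*

$$
K_{\rm opt}\le\sum_{i=0}^{k-1}\binom mi.
$$

*Conversely, for all $k,n\ge1$, there is a robust feasible instance with rational data, $p=0$, $c^u=0$ and $m=k(3k+4)n$ edges, for which the two uncertainty sets coincide and*

$$
K_{\rm opt}\ge n^{k-1}/k.
$$

**Proof.** For each $F'$ with $|F'|\le k-1$, the scenarios $F'$ and $F'\cup\{e\}$, $e\notin F'$, are affinely independent. Given optimal capacities, one affine map can therefore interpolate optimal flows on all of them that belong to $\Xi$. This proves the upper bound.

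*The network.* Put $N=kn$ and $l(j)=\lceil j/n\rceil$, and call $l(j)$ the *block* of $j$. The nodes are $0,1,\dots,N$ and $z_1,\dots,z_N$. For each $j=1,\dots,N$, we include the following edges.

| Edges | Endpoints | Number | Flow cost |
|---|---|---|---|
| Main edge $e_j$ | $j-1,\ j$ | $1$ | $0$ |
| Bypass edges | $j-1,\ j$ | $k+1$ | $1$ |
| Return edges | $z_j,\ 0$ | $k+1$ | $k$ |
| Delivery edges | $z_j,\ j$ | $k+1$ | $k+l(j)-\frac12$ |

Let $\varepsilon_1,\dots,\varepsilon_k$ be positive rationals with $n\sum_l\varepsilon_l<1$, to be specified later. Each node $j\ge1$ demands $\varepsilon_{l(j)}$, and node $N$ demands one additional unit. Each $z_j$ supplies $2\varepsilon_{l(j)}$, and node $0$ supplies the remainder. The graph is $(k+1)$-edge-connected, so the instance is robust feasible and the two uncertainty sets coincide.

*The optimal flows.* In a given scenario, let $t_j$ be the number of failures among $e_1,\dots,e_j$, with $t_0=0$. Let $z_j$ ship its supply to $j$ if $t_j\ge l(j)$, and to $0$ otherwise. Writing $[\cdot]$ for an indicator, the amount that must then pass from $j-1$ to $j$ is

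$$
X_j=1+\sum_{h\ge j}\varepsilon_{l(h)}\big(1-2\,[t_h\ge l(h)]\big)>0.
$$

Send it along $e_j$ if that edge survives, and along a surviving bypass otherwise. To verify that this flow has minimum cost, use the potentials

$$
\pi(j)=t_j,\qquad\pi(z_j)=\max\{0,\ t_j-l(j)+\tfrac12\}-k.
$$

On every surviving edge, the absolute potential difference is at most the flow cost. Equality holds on surviving main edges, on bypasses exactly when $e_j$ has failed, on return edges exactly when $t_j<l(j)$, and on delivery edges exactly when $t_j\ge l(j)$. Our flow uses only these edges, and never moves toward a lower potential. It is therefore optimal. By complementary slackness, *every* minimum-cost flow carries

$$
(1-\xi_{e_j})X_j\tag{11}
$$

on $e_j$. The minimum cost is

$$
b\cdot\pi=t_N+\sum_{j=1}^N\varepsilon_{l(j)}\Big(2k+l(j)-\tfrac12-\big|t_j-l(j)+\tfrac12\big|\Big).\tag{12}
$$

Call a scenario *transversal* if exactly one main edge fails in each block. There are $n^k$ such scenarios. Each has $t_N=k$ and $t_j\in\{l(j)-1,l(j)\}$ for all $j\geq1$, so each maximizes (12). As $c^u=0$, a solution of cost OPT must use a minimum-cost flow in every transversal scenario.

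*The restriction on a piece.* Describe a transversal scenario by $a\in\{1,\dots,n\}^k$, where $a_l$ is the number of indices $j$ in block $l$ with $t_j=l$. On these scenarios, an affine function of $\xi$ is *additive*, meaning that it has the form $\sum_l\phi_l(a_l)$. For a set $A$ of transversal scenarios, let $\mathcal L(A)$ be the space of restrictions of additive functions to $A$. Its dimension is at most $kn$.

For $j$ in block $i$, we have $\xi_{e_j}=[a_i=\alpha]$ with $\alpha=in-j+1$. Moreover, $X_j$ equals a function of $a_i$ minus $2\sum_{l>i}\varepsilon_la_l$. Hence, if $A$ is the set of transversal scenarios assigned to one piece of an optimal solution, (11) implies

$$
\sum_{l>i}\varepsilon_l\,[a_i=\alpha]\,a_l\in\mathcal L(A)\qquad\text{for all }i\text{ and }\alpha.\tag{13}
$$

For each of the finitely many triples $(A,i,\alpha)$, the vectors $\varepsilon$ satisfying this membership form a linear subspace of $\mathbb R^k$. We choose $\varepsilon$ outside all of these subspaces that are proper. With this choice, (13) implies

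$$
[a_i=\alpha]\,a_l\in\mathcal L(A)\qquad\text{for all }i<l\text{ and all }\alpha.\tag{14}
$$

We claim that $\mathcal L(A)$ is closed under multiplication by any function of $a_r$, and prove this by downward induction on $r=k,\dots,1$. Consider a product $a_r\,\phi(a_i)$. It belongs to $\mathcal L(A)$ by (14) if $i<r$, by definition if $i=r$, and by the induction hypothesis if $i>r$. Thus $\mathcal L(A)$ is closed under multiplication by $a_r$. Every function of $a_r$ is a polynomial in $a_r$, so the claim follows.

Since $\mathcal L(A)$ contains the constant function, it contains all products $\prod_r[a_r=\alpha_r]$, and hence all functions on $A$. Therefore $|A|=\dim\mathcal L(A)\le kn$. Covering the $n^k$ transversal scenarios requires at least $n^{k-1}/k$ pieces. □

The proof shows that the transversal scenarios assigned to one piece must be affinely independent. On these scenarios, an affine rule can be optimal only through interpolation over a simplex, which is the mechanism that makes it optimal for $k=1$.

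## 6. Conclusions

The number of affine pieces needed under $k$ edge failures depends strongly on what is asked of the rule. Under the budget set, feasibility can be restored with at most $k(k+1)$ pieces on any robust feasible network. Under the non-isolating set, the worst case is exponential in $k$, but grows at most logarithmically with the network. For fixed $k$ and under the assumptions of Proposition 3, polylogarithmically many pieces also give a polylogarithmic cost guarantee. Exact optimality with general nonnegative costs requires $\Theta(m^{k-1})$ pieces in the worst case.

These bounds concern the number of pieces, and do not by themselves provide compact optimization models. Three questions remain open: the order of growth between $k$ and $k^2$ in Proposition 1, the precise dependence on $m$ in Proposition 2, and whether polylogarithmically many pieces can achieve a cost ratio depending only on $k$ and $\rho$.

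## Appendix A. Proof of Lemma 1

We use the following theorem of Räcke (2008), in the form presented by Williamson and Shmoys (2011, Chapter 15). *For a connected graph with positive capacities $\tilde w$, there is a distribution over trees $T$ on its node set, with each tree edge $\tau$ assigned a graph path $P_\tau$ between its endpoints, such that*

$$
\mathbb E\Big[\sum_{\tau:\,e\in P_\tau}\kappa_\tau\Big]\le\beta\,\tilde w_e\qquad\forall e\in E.
$$

*Here $\kappa_\tau$ is the $\tilde w$-capacity of the cut defined by $T-\tau$, and $1\le\beta=O(\log|V|)$.*

By treating each component of the support of $w$ separately, we may assume that $w>0$ and that $G$ is connected. Put $\theta=\lambda/(3k\beta)$ and $\tilde w_e=\min\{w_e,\theta\}$. Reducing large capacities before sampling trees follows Chen et al. (2022).

For a sampled tree $T$, let $H_T$ be the union of the paths $P_\tau$ with $\kappa_\tau\ge\theta$. Then $\mathbb E[c(H_T)]\le\beta\,c\cdot w/\theta$.

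Given $F$ with $|F|\le k$, call $\tau$ *bad* if $P_\tau$ meets $F$. The expected sum of $\kappa_\tau$ over bad edges is at most $k\beta\theta=\lambda/3$. With probability at least $2/3$, this sum is less than $\lambda$, in which case we call $T$ *good* for $F$.

Sample $\lceil k\log_3(m+1)\rceil+1$ trees independently. With probability at least $2/3$, every $F$ has a good tree. With probability at least $1/2$, the total cost of the sets $H_T$ is at most twice its expectation. Fix an outcome with both properties, and let $H$ be the union of these sets and $\{e:w_e\ge\theta\}$. The first two assertions of the lemma follow.

For the third, let $s$ and $t$ be $\lambda$-connected under $w$ in $G-F$. Let $S$ be the component of $s$ in $(V,H\setminus F)$, and suppose that $t\notin S$. Let $Q$ be the class of nodes that are $\theta$-connected to $s$ under $\tilde w$ in $G$. A cut of $w$-capacity at least $\lambda$ has $\tilde w$-capacity at least $\theta$, so $t\in Q$.

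Take a tree that is good for $F$. Every edge on the tree path between two nodes of $Q$ has $\kappa_\tau\ge\theta$. Hence, nodes of $Q$ that remain connected after the bad tree edges are deleted are also connected in $H\setminus F$. Some union $X$ of the remaining tree components therefore satisfies $X\cap Q=S\cap Q$. Every graph edge leaving $X$ crosses the cut of a bad tree edge, so $\tilde w(\delta(X))<\lambda$. Replace $X$ by a set that minimizes $\tilde w(\delta(X))$ subject to $X\cap Q=S\cap Q$.

We claim that every $e\in\delta(X)$ with $w_e\ge\theta$ belongs to $F$. The endpoints of $e$ are $\theta$-connected under $\tilde w$, so either both or neither lie in $Q$. If both do, then $e$ is an edge of $H$ leaving $S$, and hence $e\in F$.

If neither does, there is a set $Y$ that contains both endpoints, is disjoint from $Q$, and has $\tilde w(\delta(Y))<\theta$. Since $e\in\delta(X\cap Y)$, submodularity gives

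$$
\tilde w(\delta(X\cup Y))\le\tilde w(\delta(X))+\tilde w(\delta(Y))-\tilde w(\delta(X\cap Y))<\tilde w(\delta(X)).
$$

This contradicts the choice of $X$ and proves the claim.

It follows that $w(\delta(X)\setminus F)\le\tilde w(\delta(X))<\lambda$. Since $s\in X$ and $t\notin X$, this contradicts their $\lambda$-connectivity in $G-F$. □
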